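# WHICH MEASURES ARE NEEDED IN THE MAXIMUM PRINCIPLE FOR ANALYTIC MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimax control problem of Dubovitskii and Milyutin with one analytic objective function, analytic dynamics and a compact subanalytic control set. A problem *forces* a measure if it is solvable and this measure, up to a positive factor, is the only one that satisfies the maximum principle along any solution. We prove that a singular probability measure on $[0,1]$ is forced by some such problem if and only if its support is nowhere dense. One polynomial system forces, by the choice of endpoints alone, every probability measure with nowhere dense support in $[0,1]$, including the Cantor measure. Conversely, every solvable problem of this class has a solution and a multiplier whose control and measure are analytic on an open dense set of times.

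---

Dubovitskii and Milyutin [1] brought into the maximum principle a nonnegative measure, of which they assert only where it is concentrated. The purpose of this note is to find out how much of this generality is needed when the data are analytic.

The problem is

$$
\max_{t_0\le t\le t_1}\Phi(x(t))\to\min,\qquad \dot x=f(x,u),\quad u(t)\in D,\quad x(t_0)=x_0,\quad x(t_1)=x_1. \tag{1}
$$

The instant $t_0$ is given, $t_1$ is free, and the controls are measurable. We call the problem *analytic* if $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $\Phi:\mathbb R^n\to\mathbb R$ are real analytic and $D$ is compact and subanalytic.

A *multiplier* of a process $(x,u)$ is a nonzero pair $(a,\mu)$, where $a\in\mathbb R^n$ and $\mu$ is a finite nonnegative measure concentrated where $\Phi(x(t))$ is greatest, such that the solution of

$$
\psi(t)=a+\int_t^{t_1}f_x^*(x,u)\psi\,dt'+\int_{[t,t_1]}\Phi'(x)\,d\mu \tag{2}
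$$

satisfies, for almost all $t$,

$$
(\psi(t),f(x(t),u(t)))=\min_{u\in D}\,(\psi(t),f(x(t),u))=0. \tag{3}
$$

By [1], every solution of (1) has a multiplier.

Gamkrelidze's conditions [2] presuppose finitely many boundary arcs. The form of the principle common in applications takes $\mu$ to consist of a density and atoms; see [3, 4]. Under regularity assumptions on the constraint, often combined with strict convexity in the control, the distribution function of $\mu$ is known to be continuous or better inside the interval [5–7]. For constraints of higher order, polynomial problems can have an infinite sequence of atoms [8, 9]; see also [10]. With merely smooth data one can build a Cantor set into the problem itself, but this is impossible with analytic data. To our knowledge it was not known whether an analytic problem can require a singular continuous component.

Since neither solutions nor multipliers need be unique, we put the question as follows. A problem **forces** a probability measure $\nu$ if it has a solution, and for every solution and every multiplier of it the measure $\mu$ is a positive multiple of $\nu$. Which singular measures are forced by analytic problems?

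**Theorem 1.** *If an analytic problem (1) has a solution, then it has a solution and a multiplier such that, on an open dense subset of $[t_0,t_1]$, the control is analytic and $\mu$ has an analytic density.*

No convexity, controllability, Legendre condition or order of the constraint is assumed.

**Theorem 2.** *There are a polynomial map $f:\mathbb R^{17}\times\mathbb R^{33}\to\mathbb R^{17}$, a rectangular box $D$ and a coordinate function $\Phi$ with the following property. For every probability measure $\nu$ with nowhere dense support in $[0,1]$ there are points $x_0,x_1$ for which problem (1), with $t_0=-2$, forces $\nu$.*

By Theorem 1, the singular part of a forced measure vanishes on an open dense set. The two theorems therefore answer the question.

**Corollary.** *A probability measure on $[0,1]$ that is singular with respect to Lebesgue measure is forced by some analytic problem (1) if and only if its support is nowhere dense.*

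The result closest to Theorem 1 is due to Sussmann [11]. He obtained a control analytic on an open dense set for systems affine in a scalar input, without state constraints. The use of adjoint lifts together with integral manifolds follows his approach. What has to be added is the treatment of the measure, whose atoms may be dense, and of general control sets. For the measure we use the change of time $dt/d\tau=v\ge0$ of [1], in the manner familiar from impulsive control [12]. In Theorem 2 an infinite sequence is stored in real parameters and read by fast oscillations. This idea occurs in the theory of universal differential equations [13, 14]. Here the reading must be done infinitely often in bounded time, and optimality must compel it.

## 1. Analyticity on an open dense set

**1) Change of time.** Let $(x,u)$ be a solution, $\Phi_0$ the optimal value, and $(a,\mu)$ a multiplier. Let $t(\tau)$ be the continuous nondecreasing inverse of $\tau=t+\mu([t_0,t))$, defined for $t_0\le\tau\le t_1+\|\mu\|$. Put $v=dt/d\tau\in[0,1]$. The map $t(\tau)$ carries $v\,d\tau$ to Lebesgue measure and $(1-v)\,d\tau$ to $\mu$.

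Fill in the jumps of $\psi$ linearly. Then $z=(t,\tau-t,x,\psi)$ is a Lipschitz solution of

$$
\frac{dz}{d\tau}=G(z,v,u):=\bigl(v,\ 1-v,\ vf,\ -vf_x^*\psi-(1-v)\Phi'\bigr), \tag{4}
$$

and almost everywhere

$$
\Phi(x)\le\Phi_0,\qquad (1-v)(\Phi(x)-\Phi_0)=0,\qquad v\,(\psi,f(x,u))=v\min_D(\psi,f(x,\cdot))=0. \tag{5}
$$

Fix an open ball containing the curve $z$. Let $\mathcal R$ be the set of triples $(z,v,u)$ satisfying (5), with $z$ in this ball, $v\in[0,1]$ and $u\in D$.

Conversely, any solution of (4) in $\mathcal R$ with the same end values gives a solution of (1) and a multiplier. The measure is the image of $(1-v)\,d\tau$. The vector $a$ and the total mass are unchanged, so the multiplier is nonzero.

Call a compact interval of the $\tau$-axis an *arc* if $t(\tau)$ is not constant on it. Call $\tau$ *ordinary* if it is the only preimage of $t(\tau)$. Every arc has ordinary interior points, and every compact neighborhood of such a point is an arc. We shall shorten arcs in this way without further comment.

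**Proposition.** *Every arc contains an arc on which $z$ can be replaced, with the same end values, by a solution of (4) in $\mathcal R$ made of finitely many pieces. On each piece $z,v,u$ are analytic, and $v$ is either positive or identically zero.*

This implies Theorem 1. Take a maximal family of disjoint arcs that admit such a replacement. Their images on the $t$-axis have dense union, since otherwise the Proposition would supply another arc. A replacement does not change the length of an arc, because the first two coordinates of $z$ add up to $\tau$. Since $G$ is bounded on $\mathcal R$ and the increments of $z$ are preserved, all replacements can be made at once. Inside a piece with $v>0$, the variable $\tau$ is an analytic function of $t$, and $\mu$ has density $(1-v)/v$.

**2) Facts used.** *Definable* will mean globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. The set $\mathcal R$ and the restriction of $G$ to it are definable. Besides the elementary properties of dimension, we use three facts.

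(A) *Cell decomposition* [15]. Given finitely many definable sets in $\mathbb R^e\times\mathbb R^l$ and definable maps on them, there is a finite partition into cells, compatible with the sets, on which the maps are analytic. A cell is a locally closed analytic submanifold, definably and analytically diffeomorphic to an open cube. The projections of the cells form a partition of $\mathbb R^e$ into cells. A cell with projection $W$ is isomorphic over $W$ to $W\times(0,1)^d$.

(B) *The cellular Yomdin–Gromov lemma* [16]. A bounded definable subset of $\mathbb R^e\times\mathbb R^l$ is the union of the images of finitely many definable $C^2$ maps $(a,b)\mapsto(\varphi(a),\varphi_1(a,b))$. Here $a$ and $b$ range over open cubes of dimensions at most $e$ and $l$, the map $\varphi$ is injective, and all derivatives up to order two are bounded.

(C) *The theorems of Nagano* [17] *and Krener* [18]. Let $\mathfrak L$ be the Lie algebra generated by a family of analytic vector fields. Through each point passes an analytic submanifold $\mathcal O$ with $T_\zeta\mathcal O=\mathfrak L(\zeta)$ for all $\zeta\in\mathcal O$. Every neighborhood in $\mathcal O$ of a point $\zeta$ contains a nonempty open set from which $\zeta$ can be reached in $\mathcal O$ by a *broken trajectory*, that is, by finitely many forward motions along fields of the family.

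**Lemma 1.** *Let $X$ be a definable analytic vector field on a definable open set $U$. Let $\zeta$ be a continuous map of an arc into $U$ which is an integral curve of $X$ on every interval where $t$ is constant. For any finite definable partition of $U$, some subarc is mapped into one member of the partition.*

*Proof.* Refine the partition into cells to each of which $X$ is either everywhere or nowhere tangent. This is done with (A), by descending induction on the dimension.

Let $\mathcal T$ be the closure of the set of ordinary points of the arc. The function $t$ is constant on the intervals complementary to $\mathcal T$. The preimages of the cells are locally closed and finite in number. Hence the preimage of some cell $W$ contains a nonempty relatively open part of $\mathcal T$.

Take an ordinary interior point $\tau_*$ in this part, and a neighborhood $N$ of $\zeta(\tau_*)$ in which $W$ is closed. If $X$ is nowhere tangent to $W$, choose $N$ so that it carries a smooth function $h$ with $h|_W=0$ and $Xh>0$. Take a short arc about $\tau_*$, with ends in $\mathcal T$, that is mapped into $N$.

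On each complementary interval in this arc, $\zeta$ is an integral curve of $X$ with both ends on $W$. In the tangent case it stays in $W$. In the other case there is no such interval, since $h$ would increase along it. ∎

**3) Representations.** A *representation* of an arc consists of the following objects:

- a definable open set $U\subset\mathbb R^e$, with a definable analytic map $\pi$ into the $z$-space and a definable analytic vector field $X$;
- a definable set $S\subset U\times\mathbb R^l$, with definable maps $k:S\to\mathbb R^e$ and $(v,u):S\to[0,1]\times D$;
- a Lipschitz curve $\zeta(\tau)$ in $U$, with $\pi(\zeta(\tau))=z(\tau)$ on the arc.

We require that, on $S$,

$$
(\pi(\zeta),v,u)\in\mathcal R,\qquad \pi'(\zeta)k=G(\pi(\zeta),v,u),\qquad k=X(\zeta)\ \text{ where } v=0. \tag{6}
$$

We also require that, for almost every $\tau$, we have $\zeta'(\tau)=k(\zeta(\tau),p)$ for some $(\zeta(\tau),p)\in S$. Lemma 1 then applies to $\zeta$. Every arc has a representation with $\pi$ the identity and $S=\mathcal R$.

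A representation is *analytic* if $S$ is a finite disjoint union of *sheets* $U\times(0,1)^{d_j}$, on each of which $k,v,u$ are analytic and $v$ is either positive or identically zero. Its *type* is the list of the numbers of sheets of each dimension $d$. We compare types lexicographically, starting from the largest $d$. This is a well-ordering.

Any representation can be *reduced* to an analytic representation of a subarc, as follows. Choose a cell $W\subset U$ of least dimension that contains the image of a subarc. On this subarc $S$ may be replaced by

$$
S'=\{(\zeta,p)\in S:\ \zeta\in W,\ k(\zeta,p)\in T_\zeta W\}.
$$

Apply (A) to $W$, $S'$, the maps $k,v,u$, the set $\{v=0\}$, and the set where $X$ is tangent to $W$. By Lemma 1, a further subarc is mapped into a cell $W'\subset W$ of the base. By minimality, $W'$ is open in $W$. Identify $W'$ with an open cube, and take as sheets the cells of $S'$ over it. If $X$ is not tangent to $W'$, no sheet has $v=0$, and we replace $X$ by zero.

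Suppose the initial representation was already analytic. Suppose also that, before reducing, we cut its sheets by definable analytic equations that hold almost everywhere along the curve. For each sheet there are then two possibilities.

(i) The equations and the tangency condition hold on all of $W\times(0,1)^{d_j}$. We then keep the sheet over $W'$ undivided.

(ii) They define a proper analytic subset of this connected manifold. The sheet is then replaced by finitely many sheets of smaller dimension, possibly none.

Thus the type does not increase, and it decreases unless (i) holds for every sheet.

**4) Proof of the Proposition.** Among the analytic representations of subarcs of the given arc, choose one of least type, and among these one with least $e$. We may take $U$ bounded. By item 3), no subarc is mapped into a definable set of dimension less than $e$. Write $k_j(\zeta,p)$ for $k$ on the $j$-th sheet.

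The derivatives of $k_j$ may be unbounded as $p$ approaches the boundary of its cube. We therefore first embed the curve in a better field. Let $C$ be the Lipschitz constant of $\zeta(\tau)$, and apply (B) to the sets

$$
\{(\zeta,p,k_j(\zeta,p)):\ |k_j(\zeta,p)|\le C\}.
$$

Consider the images of those $\varphi$ whose domain has dimension less than $e$, together with the critical values and the boundaries of the images of the other $\varphi$. The closure of their union has dimension less than $e$. By Lemma 1, some subarc is mapped into a ball $B$ whose closure lies in $U$ and avoids this set.

Inverting the maps $\varphi$ over $B$, we obtain finitely many functions $p_i(\zeta,b)$, each attached to a sheet $j(i)$. Both $p_i$ and $k_{j(i)}(\zeta,p_i(\zeta,b))$ have bounded derivatives up to order two. Every point of a sheet over $B$ at which $|k_j|\le C$ has the form $(\zeta,p_i(\zeta,b))$. Choosing $i(\tau)$ and $b(\tau)$ measurably, we get

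$$
\zeta'=K(\tau,\zeta),\qquad K(\tau,\zeta):=k_{j(i(\tau))}\bigl(\zeta,p_{i(\tau)}(\zeta,b(\tau))\bigr),
$$

where $K(\tau,\cdot)$ is bounded in $C^2(B)$ uniformly in $\tau$.

Apply (C) to the family of all fields $k_j(\cdot,p)$, at the image of an ordinary point, with $\mathcal O\subset B$. The field $K$ is tangent to $\mathcal O$. By uniqueness of solutions, $\zeta(\tau)$ lies in $\mathcal O$ on a short arc $[\tau',\tau'']$. Let $T(\tau)$ be the linearized flow of $K$ from $\tau$ to $\tau''$. It maps $T_{\zeta(\tau)}\mathcal O$ onto $T_{\zeta(\tau'')}\mathcal O$.

We vary the curve in two ways. We may stop at an instant $\tau$ and follow a field $k_j(\cdot,p)$ for a time $\delta\ge0$. We may also multiply $K$ by $1+\delta\sigma(\tau)$, with $\sigma$ bounded and measurable. For finitely many such variations, the endpoint is a $C^1$ function of the parameters $\delta$. Its partial derivatives at zero are

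$$
T(\tau)k_j(\zeta(\tau),p),\qquad \int_{\tau'}^{\tau''}\sigma(\tau)\,T(\tau)K(\tau,\zeta(\tau))\,d\tau .
$$

Let $\Omega$ be the convex cone generated by all these vectors. We claim that $\Omega=T_{\zeta(\tau'')}\mathcal O$.

Suppose not. Then some covector $\chi''$ is nonnegative on $\Omega$ and does not vanish on this tangent space. Put $\chi(\tau)=\chi''T(\tau)$. This is a Lipschitz function, and it does not vanish on $\mathfrak L(\zeta(\tau))$ for any $\tau$. We have $\chi k_j(\zeta(\tau),p)\ge0$ for all $j,p$, with equality almost everywhere at the values $j,p$ used by the curve. The cubes are open, so at these values $\chi\,\partial_pk_j=0$. Consequently

$$
\chi'=-\chi\,\partial_\zeta K=-\chi\,\partial_\zeta k_j .
$$

Thus $(\zeta,\chi)$ moves along the Hamiltonian fields of the functions $h_{j,p}=\chi k_j(\zeta,p)$. These fields, together with the Hamiltonian lift of $X$, give an analytic representation on $U\times\mathbb R^e$ of the same type. Cut its sheets by the equations $h_{j,p}=0$ and reduce it.

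The type cannot decrease, so case (i) holds for every sheet. Hence there is a manifold $W$, containing a part of the curve $(\zeta,\chi)$, on which all $h_{j,p}$ vanish and to which all their Hamiltonian fields are tangent. All iterated Poisson brackets of the $h_{j,p}$ then vanish on $W$. This says that $\chi$ annihilates $\mathfrak L(\zeta)$, a contradiction. The claim is proved.

By the claim and the open mapping theorem on a cone, the endpoints of the varied curves fill a neighborhood of $\zeta(\tau'')$ in $\mathcal O$. Each varied curve is a uniform limit of broken trajectories starting at $\zeta(\tau')$. To see this, first approximate $i$, $b$ and $\sigma$ by step functions, and then do the same for the resulting piecewise continuous $p$.

So the points reached from $\zeta(\tau')$ by broken trajectories are dense in this neighborhood. By (C), one of them can be joined to $\zeta(\tau'')$ by a broken trajectory. The image under $\pi$ of the whole broken trajectory is the required replacement, by (6). This proves the Proposition and Theorem 1. ∎

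## 2. A universal polynomial system

**1) The system.** The state consists of real variables $t,y,w,\theta_2,\theta_3,\theta_4$ and the block

$$
\omega=(s,r,g,Z_1,\dots,Z_4)\in\mathbb R^3\times\mathbb C^4 .
$$

The variable $t$ has derivative $1$ and is identified with time. We put $\theta_1=1$. The controls are

$$
\alpha,\beta,\lambda,\kappa_1,\kappa_2,\eta_2^\pm,\eta_3^\pm,\eta_4^\pm\in[0,1],\qquad u_1,u_2,u_3,P\in[-1,1],
$$

and complex numbers $U_1,\dots,U_4,b_0,\dots,b_4$ with real and imaginary parts in $[-1,1]$. The equations are

$$
\begin{aligned}
&\dot s=u_1,\qquad \dot r=\varepsilon u_2,\qquad \dot g=u_3,\qquad \dot Z_j=U_j,\qquad \dot\theta_j=\varepsilon(\eta_j^+-\eta_j^-),\\
&\dot y=\alpha-\beta+\lambda r^{17}(\kappa_1-\kappa_2),\\
&\dot w=t\alpha+(2-t)\beta+\sum_j(\eta_j^++\eta_j^-)+s^2Q+\lambda E
-\lambda r^{17}\bigl[4+(\kappa_1-\kappa_2)P-r(\kappa_1+\kappa_2)\bigr],
\end{aligned}\tag{7}
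$$

where

$$
Q=(\varepsilon u_2)^2+(u_3-1)^2+\sum_{j=1}^4\Bigl(|r^2U_j-i\theta_j(Z_j+r^2)|^2+|Z_j-gb_j|^2\Bigr),
$$

$$
E=(s-2r)^2+(g-r)^2+|Z_1|^2+|Z_2-r^4b_0|^2+(\operatorname{Im}Z_3-r^2t/2)^2+(\operatorname{Im}Z_4-r^2P)^2 .
$$

Here $\varepsilon>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ below depend neither on $\varepsilon$ nor on $\nu$.

We take $\Phi=y$. At $x_0$ we put $t=-2$ and $\theta=\theta^0$. At $x_1$ we put $t=3$, $\theta=\theta^0$ and $w=w_1$. All other coordinates of both points are zero. Only $\theta^0\in[0,1]^3$ and $w_1$ will depend on $\nu$. Along every process $|r|\le5\varepsilon$.

The terms have the following roles. When $Q=0$, the $Z_j$ are oscillators with frequencies $\theta_j/r^2$. They can make $E$ small only for a sparse sequence of values of $r$, selected by $\theta_2$. For each such value, $\theta_3$ prescribes the time and $\theta_4$ prescribes $P$. The term $-4\lambda r^{17}$ makes it profitable to use every one of these occasions. On each of them, the minimum condition in $\kappa_1,\kappa_2$ ties the adjoint variable of $y$ to $P$.

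**2) Choice of $\theta^0$.** Put $F(t)=\nu([t,3])$. Choose disjoint nondegenerate closed intervals $I_1,I_2,\dots$ in $(-1,2)\setminus\operatorname{supp}\nu$, so that in each component of this open set they accumulate at both ends. Let $a_k$ be the midpoint of $I_k$, and $F_k$ the constant value of $F$ on it. Put $\gamma=(2\pi)^{-3}$. For a real number, $\|\cdot\|$ denotes its distance to the nearest integer.

**Lemma 2.** *There are $\theta_2,\theta_3,\theta_4\in[0,1]$ and integers $q_k\ge2$, with $q_{k+1}\ge q_k^3$ and $r_k:=(2\pi q_k)^{-1}\le\varepsilon|I_k|/20$, such that:*

(a) *$\|q_k\theta_2\|\le\gamma q_k^{-2}$, and no other positive integer $q$ satisfies $\|q\theta_2\|\le3\gamma q^{-2}$;*

(b) *$2\sin2\pi q_k\theta_3=a_k+O(r_k^2)$ and $\sin2\pi q_k\theta_4=F_k+O(r_k^2)$.*

*Proof.* Let $\theta_2=[0;c_1,c_2,\dots]$ have convergents $p_j/n_j$. Then [19]

$$
\frac1{(c_{j+1}+2)n_j}<|n_j\theta_2-p_j|<\frac1{c_{j+1}n_j}.
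$$

Take $c_{j+1}=1$ except at a sequence of indices $j_k$. At these put $q_k=n_{j_k}$ and $c_{j_k+1}=\lceil q_k/\gamma\rceil$. If the indices are sparse enough, the growth conditions hold. The first part of (a) is immediate.

Suppose $|q\theta_2-p|\le3\gamma q^{-2}$. By Legendre's theorem, $(p,q)=m(p_j,n_j)$ for some $j$ and some integer $m\ge1$. Hence $m^3n_j<3\gamma(c_{j+1}+2)$. This is impossible if $c_{j+1}=1$. For $j=j_k$ it gives $m^3<4$, so $q=q_k$.

For (b), it suffices to achieve $\|q_k\theta-\phi_k\|\le q_k^{-2}$ for prescribed numbers $\phi_k$. The $k$-th condition defines intervals of length $2q_k^{-3}$, repeated with period $1/q_k$. Each of them contains an interval of the next system, so a nested sequence gives $\theta$. ∎

We take these three numbers as $\theta^0$.

**3) An auxiliary problem.** Consider the processes that start at $x_0$ and have $\omega(3)=0$ and $\theta(3)=\theta^0$, with $y(3)$ and $w(3)$ free. On them we minimize

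$$
L=w(3)+\int y\,d\nu=\int_{-2}^3\Bigl[(t+F)\alpha+(2-t-F)\beta+\sum_j(\eta_j^++\eta_j^-)+s^2Q+\lambda\Lambda\Bigr]dt,
$$

where

$$
\Lambda=E-r^{17}\bigl[4+(\kappa_1-\kappa_2)(P-F)-r(\kappa_1+\kappa_2)\bigr]. \tag{8}
$$

The square bracket in (8) lies between $1$ and $7$.

The first two terms of $L$ are least exactly when

$$
\alpha=\mathbf 1_{(-2,-1)},\qquad \beta=\mathbf 1_{(2,3)}\qquad\text{almost everywhere}. \tag{9}
$$

Replacing all $\eta_j^\pm$ by zero changes $\int s^2Q$ by at most $O(\varepsilon)\int\sum(\eta_j^++\eta_j^-)$. It therefore lowers $L$ unless they vanish already. From now on $\theta\equiv\theta^0$.

Now minimize $s^2Q+\lambda\Lambda$ over $b_j,\lambda,\kappa_1,\kappa_2,P$. The result is bounded, measurable in $t$, continuous in $(\omega,\dot\omega)$ and convex in $\dot\omega$. The velocity $\dot\omega$ ranges over a compact box. By Tonelli's existence theorem and measurable selection [20], $L$ attains its minimum.

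**4) What the oscillators determine.** Call an instant *active* for a process if $r>0$ there and $E\le7r^{17}$ for some admissible values of $P$ and $b_0$. At an active instant,

$$
s=2r+O(r^8),\qquad g=r+O(r^8). \tag{10}
$$

**Lemma 3.** *Let $t_*$ be active, $\rho=r(t_*)$ and $\Delta=[t_*-\rho,t_*]$. Suppose that $\int_\Delta s^2Q\,dt\le35(2\rho)^{17}$. Then, for some $k$,*

$$
|\rho-r_k|\le r_k/100,\qquad |t_*-a_k|\le r_k/100,\qquad |Z_j(t_*)|\le r_k. \tag{11}
$$

*Moreover, $|P-F_k|<\rho$ for all admissible $P,b_0$ that give $E\le7\rho^{17}$ at $t_*$.*

*Proof.* By (10) and $s(-2)=0$, we have $\Delta\subset[-2,3]$ and $s\ge\rho/2$ on $\Delta$. Thus $\int_\Delta Q=O(\rho^{15})$. By the Cauchy–Schwarz inequality, each expression squared in $Q$ has norm $O(\rho^8)$ in $L^1(\Delta)$. With $t'=t_*-\rho$, it follows that

$$
r(t)=\rho+O(\rho^8),\qquad g(t)=t-t'+O(\rho^8)\qquad(t\in\Delta).
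$$

The interval $[t',t'+\rho^5]$ contains an instant at which $Q=O(\rho^{10})$. At that instant $|Z_j|\le\sqrt2\,|g|+O(\rho^5)=O(\rho^5)$. Since $|\dot Z_j|\le\sqrt2$, also $Z_j(t')=O(\rho^5)$.

Put $W_j=Z_j+\rho^2$. The function $\dot W_j-i\theta_j\rho^{-2}W_j$ has norm $O(\rho^6)$ in $L^1(\Delta)$. Variation of constants gives

$$
\rho^{-2}Z_j(t_*)=e^{i\theta_j/\rho}-1+O(\rho^3). \tag{12}
$$

We now use the last four terms of $E$. The term with $Z_1$ gives $1/\rho=2\pi q+O(\rho^3)$ for a positive integer $q$. So the exponential in (12) may be replaced by $e^{2\pi iq\theta_j}$. The term with $Z_2$ gives

$$
4\|q\theta_2\|\le|e^{2\pi iq\theta_2}-1|\le\sqrt2\,\rho^2+O(\rho^3)\le\tfrac32(2\pi q)^{-2}=3\pi\gamma q^{-2}.
$$

By Lemma 2(a), $q=q_k$ for some $k$, and then $\rho=r_k+O(\rho^5)$. The terms with $Z_3,Z_4$ and Lemma 2(b) give $t_*=a_k+O(\rho^2)$ and $P=F_k+O(\rho^2)$. Finally, $Z_j(t_*)=O(\rho^2)$ by (12). Since $\rho\le5\varepsilon$, all the assertions follow. ∎

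**5) The minimizers of $L$.**

**Lemma 4.** *Every minimizer of $L$ has the following properties.*

(a) *Almost every instant at which $\lambda r\ne0$ lies in some $I_k$, and at such an instant $0<r\le2r_k$, $|P-F_k|<r$ and $\kappa_1=\kappa_2=0$.*

(b) *In every $I_k$, the set where $\lambda r\neq0$ has positive measure.*

*Proof.* Let $A$ be the set of active instants. We first show that the conclusions of Lemma 3 hold at every point of $A$. Put

$$
\tilde s(t)=\sup_{t'\in A}\bigl(s(t')-|t-t'|\bigr)_+ ,
$$

with $\tilde s=0$ if $A$ is empty. This function is $1$-Lipschitz, satisfies $0\le\tilde s\le|s|$, and equals $s$ on $A$. Outside $A$ we have $\Lambda\ge0$. Hence replacing $s$ by $\tilde s$, and $\lambda$ by $\lambda\mathbf 1_A$, gives another minimizer. We call it the modified process. At the points of $A$ its state is unchanged.

The set $\{\tilde s>0\}$ is the union of the intervals

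$$
J(t')=(t'-s(t'),\,t'+s(t')),\qquad t'\in A.
$$

Let $J$ be a component of this set, and let $R=\sup_{A\cap J}r$. Setting $s=\lambda=0$ on $J$ in the modified process is admissible and cannot lower $L$. Therefore

$$
\int_J\tilde s^2Q\,dt\le\int_{A\cap J}7r^{17}\,dt\le35R^{17}.
$$

So Lemma 3, applied to the modified process, covers all points of $A\cap J$ at which $r\ge R/2$. Since $r_{k+1}\le r_k/4$, they all correspond to the same $k$. Hence they all have $r\ge0.9R$.

If $t',t''\in A\cap J$ and $J(t')$ meets $J(t'')$, then by (10)

$$
|r(t')-r(t'')|\le\varepsilon|t'-t''|\le5\varepsilon R<0.4R.
$$

Thus an interval $J(t')$ with $r(t')\ge R/2$ cannot meet an interval $J(t'')$ with $r(t'')<R/2$. As $J$ is connected, there are no intervals of the second kind. The conclusions of Lemma 3 therefore hold throughout $A$.

Return to the original minimizer. We have $\lambda\Lambda\le0$ almost everywhere, since $\lambda=0$ is allowed. Where $\lambda r\ne0$, this implies $r>0$ and $E\le7r^{17}$ for the actual controls. So the instant is active, and $|P-F|<r$. By (8), $\Lambda$ is then least only for $\kappa_1=\kappa_2=0$. This proves (a).

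For (b), put $I_k'=[a_k-3r_k,\,a_k+3r_k]\subset I_k$. By (10) and (11), the modified process has $s=\lambda=0$ outside the interiors of those $I_k'$ that meet $A$. At the ends of these intervals, every real coordinate of $\omega$ has modulus at most $5r_k$.

Suppose (b) fails for some $k$. Then $I_k$ contributes a nonnegative amount to $\int(s^2Q+\lambda\Lambda)$ for the modified process. Put $t_k=2\sin2\pi q_k\theta_3=a_k+O(r_k^2)$, and define on $I_k'$

$$
s=(2r_k-|t-t_k|)_+,\qquad r=r_k,\qquad g=t-t_k+r_k,\qquad Z_j=r_k^2\bigl(e^{i\theta_jg/r_k^2}-1\bigr).
$$

Since $|\dot Z_j|\le1$ and $|Z_j|\le|g|$, admissible controls give $Q\equiv0$. Take the constants

$$
P=\sin2\pi q_k\theta_4,\qquad b_0=Z_2(t_k)/r_k^4,\qquad \kappa_1=\kappa_2=0.
$$

By Lemma 2(a), $|b_0|\le1$. At $t_k$ we have $E=0$, and so $\Lambda<0$. Put $\lambda=1$ near $t_k$ and $\lambda=0$ elsewhere on $I_k'$. The contribution of $I_k'$ is now negative. At its ends $s=0$, and the coordinates of $\omega$ are again at most $5r_k$ in modulus.

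On the other intervals $I_l'$ that meet $A$, keep the modified process. For each interval $I_l'$ in use, including $l=k$, join $\omega$ linearly to zero across the two parts of $I_l\setminus I_l'$, with $s=\lambda=0$. The speed bounds permit this because $r_l\le\varepsilon|I_l|/20$. Everywhere else put $\omega=0$ and $\lambda=0$. The resulting process is admissible and has smaller $L$, a contradiction. ∎

**6) Proof of Theorem 2.** By (9) and Lemma 4(a), every minimizer of $L$ has

$$
y(t)=\min(t+2,\ 1,\ 3-t).
$$

Put $w_1=\min L-1$. Then every minimizer of $L$ joins $x_0$ to $x_1$ and has $\max y=1$. For any process joining these points,

$$
\max y\ge\int y\,d\nu=L-w_1\ge1.
$$

So the solutions of (1) are exactly the minimizers of $L$. In particular, solutions exist.

Take any solution and any multiplier. The measure $\mu$ is concentrated on $[-1,2]$. The right sides of (7) do not contain $y$ or $w$. Hence $\psi_w$ is a constant $c$, and $\psi_y(t)=a_y+\mu([t,3])$ is nonincreasing.

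The coefficients of $\alpha$ and $\beta$ in $(\psi,f)$ are $\psi_y+ct$ and $-\psi_y+c(2-t)$. From (3) and (9),

$$
\psi_y(-1-0)\le c\le\psi_y(-1+0),\qquad \psi_y(2-0)\le0\le\psi_y(2+0).
$$

By monotonicity all four inequalities are equalities. Thus $\psi_y(t)=\mu([t,3])$, and $c$ is the total mass of $\mu$.

Suppose $c=0$. Then $\mu=0$ and $\psi_y=\psi_w=0$, and (2) shows that $\psi$ is constant. The variables $\omega$ and $\theta$ return to their initial values, so integrating $(\psi,f)=0$ gives $\psi_t=0$. The velocities of $\omega$ and $\theta$ fill a neighborhood of zero, so (3) makes the remaining components vanish. This contradicts $(a,\mu)\ne0$. Hence $c>0$, and we normalize to $c=1$.

At almost every instant described in Lemma 4(a), the coefficients of $\kappa_1$ and $\kappa_2$ in $(\psi,f)$ must be nonnegative:

$$
\lambda r^{17}(\psi_y-P+r)\ge0,\qquad \lambda r^{17}(P-\psi_y+r)\ge0.
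$$

So $|\psi_y-P|\le r$. By Lemma 4, every $I_k$ therefore contains a point at which

$$
|\psi_y-F_k|\le4r_k.
$$

On a component of $(-1,2)\setminus\operatorname{supp}\nu$ the function $F$ is constant. The intervals $I_k$ accumulate at both ends of the component, and $r_k\to0$. Thus the monotone function $\psi_y$ tends to this constant at both ends, and so equals it throughout.

Since $\operatorname{supp}\nu$ is nowhere dense, $\mu([t,3])=\nu([t,3])$ for a dense set of $t$. Hence $\mu=\nu$. ∎

## 3. Examples

**1) The Cantor measure.** Let $\nu$ be the Cantor measure. For every solution of the corresponding polynomial problem and every normalized multiplier, $1-\psi_y$ on $[0,1]$ is the Cantor staircase. No solution has an adjoint function that is the sum of an absolutely continuous function and a jump function. A maximum principle with only a density and jumps, even countably many, is therefore false in general for polynomial data.

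**2) A state constraint of first order.** For system (7), minimize $w(3)$ under the constraint $y\le1$, keeping the other endpoint conditions. Every admissible process satisfies

$$
w(3)=L-\int y\,d\nu\ge w_1,
$$

with equality exactly for the minimizers of $L$. The maximum principle again consists of (2) and (3), with $a_w\ge0$ as the multiplier of the cost. By item 6) of Section 2, every multiplier is normal and its measure is $a_w\nu$.

The constraint here is linear and of first order. The control $\beta=1$, $\alpha=\lambda=0$ points strictly inward at every state. These properties and normality thus do not exclude any measure with nowhere dense support.

**3) Densities and atoms.** Theorem 2 applies to any probability density on a nowhere dense compact subset of $[0,1]$ of positive length. It also applies to any positive masses with sum $1$ placed on a convergent sequence in $[0,1]$. Analyticity therefore implies neither higher integrability of the density nor any rate of decay of the atoms.

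Moreover, the measures forced by system (7) are dense in total variation among all probability measures on $[0,1]$. Indeed, cover a countable dense set of non-atoms of a given measure by an open set of small measure, restrict to the complement, and normalize.

**4) Measures that are never forced.** By Theorem 1, no analytic problem (1) forces a measure whose atoms are dense in an interval. The same holds for the measure of a strictly increasing singular function.

## CITED LITERATURE

1. A. Ya. Dubovitskii, A. A. Milyutin, Extremum problems in the presence of constraints, *Dokl. Akad. Nauk SSSR* **149**, No. 4 (1963); detailed account in *USSR Comput. Math. Math. Phys.* **5**, No. 3 (1965).
2. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Moscow, 1961.
3. R. F. Hartl, S. P. Sethi, R. G. Vickson, A survey of the maximum principles for optimal control problems with state constraints, *SIAM Review* **37** (1995).
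4. A. Dmitruk, I. Samylovskiy, On the relation between two approaches to necessary optimality conditions in problems with state constraints, arXiv:1705.03930.
5. W. W. Hager, Lipschitz continuity for constrained processes, *SIAM J. Control Optim.* **17** (1979).
6. H. Frankowska, Regularity of minimizers and of adjoint states in optimal control under state constraints, *J. Convex Anal.* **13** (2006).
7. A. V. Arutyunov, D. Yu. Karamzin, On some continuity properties of the measure Lagrange multiplier from the maximum principle for state constrained problems, *SIAM J. Control Optim.* **53** (2015).
8. H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.* **31** (1980).
9. V. V. Dikusar, A. A. Milyutin, *Qualitative and Numerical Methods in the Maximum Principle*, Nauka, 1989.
10. D. Karamzin, A. Zhukova, R. Chertovskih, A. P. Aguiar, Time-optimal elevator control with higher-order state constraints: analysis and computation of boundary contacts, arXiv:2609.11348.
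11. H. J. Sussmann, A weak regularity theorem for real analytic optimal control problems, *Rev. Mat. Iberoamericana* **2** (1986).
12. R. W. Rishel, An extended Pontryagin principle for control systems whose control laws contain measures, *SIAM J. Control* **3** (1965).
13. M. Boshernitzan, Universal formulae and universal differential equations, *Ann. of Math.* **124** (1986).
14. O. Bournez, A. Pouly, A universal ordinary differential equation, *Log. Methods Comput. Sci.* **16** (2020).
15. L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996).
16. G. Binyamini, D. Novikov, The Yomdin–Gromov algebraic lemma revisited, *Arnold Math. J.* **7** (2021).
17. T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, *J. Math. Soc. Japan* **18** (1966).
18. A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* **12** (1974).
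19. A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.
20. L. Cesari, *Optimization: Theory and Applications*, Springer, 1983.
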